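\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\HH{{\rm H}}
\def\TT{{\rm T}}
\def\bbC{\mathbb{C}}
\def\bbF{\mathbb{F}}
\def\bbR{\mathbb{R}}
\def\bbT{\mathbb{T}}
\def\bA{\mathbf{A}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\wtd{\widetilde}
\def\what{\widehat}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On the Limits of Generalizing Trace Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

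\begin{abstract}
Ky Fan's principle and its extension to the Brockett cost function give the minimum of $\sum_j\tr(D_jX^{\HH}A_jX)$ over $n\times k$ matrices with $X^{\HH}X=I_k$ whenever $I_n$ and the Hermitian weights $D_j$, padded with zeros to order $n$, span a space of dimension at most two. We prove two converses, in which the weights are prescribed and only the $A_j$ vary. First, every other choice of rational diagonal weights encodes the maximum cut problem on $\Omega(\rho)$ vertices, where $\rho$ is the codimension of the largest common eigenspace of the padded weights, and the associated convex hull has no semidefinite lift of size below $2^{\Omega(\rho^{2/13})}$. Second, for every other choice of rational weights, commuting or not, the problem with weights $D_j\otimes I_N$ and growing $N$ is NP-hard already at inverse polynomial accuracy. Hence, unless ${\rm P}={\rm NP}$, the Brockett cost function accounts for every tractable class of rational weights that is closed under direct sums. For sums of coupled traces over the blocks of a unitary matrix, inverse polynomial accuracy is attainable in quasi-polynomial time if boundedly many columns lie outside the two largest blocks, and is NP-hard to attain if $n^{\Omega(1)}$ columns do.
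\end{abstract}

\section{Introduction}
A few quadratic problems with orthogonality constraints are solved by an eigen-decomposition. The rest are usually handed to local iterations with no global guarantee. The model for the first kind is Ky Fan's principle \cite{fan},
$$
\min_{X^{\HH}X=I_k}\tr(X^{\HH}AX)=\sum_{i=1}^k\lambda_i^{\uparrow}(A),
$$
for a Hermitian matrix $A$ of order $n$. Liang, Wang, Zhang, and Li \cite{lwzl} solved the weighted problem $\min\tr(DX^{\HH}AX)$, whose objective is the Brockett cost function \cite{broc}, for every Hermitian $D$. They also treated indefinite constraints, a line continued in \cite{lili}. They remark that most trace problems in applications have no such analytic solution. It is natural to ask where the boundary lies.

We study this question for
\begin{equation}\label{eq:main}
\tau(\bA)=\min_{X^{\HH}X=I_k}\ \sum_{j=1}^p\tr(D_jX^{\HH}A_jX),\qquad \bA=(A_1,\dots,A_p),
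\end{equation}
over $\bbF=\bbR$ or $\bbC$. The Hermitian {\em weights\/} $D_j\in\bbF^{k\times k}$ are fixed by the model, and the Hermitian matrices $A_j\in\bbF^{n\times n}$ are the data. The best known example is the sum of coupled traces $\sum_j\tr(X_j^{\HH}A_jX_j)$, where the $X_j$ are column blocks of $X$. It goes back to Bolla, Michaletzky, Tusn\'ady, and Ziermann \cite{bmtz}, and is treated by self-consistent-field iterations \cite{llwz,wzl} or by a semidefinite relaxation that is not always exact \cite{gbb}.

Put $\what D_j=\diag(D_j,0)\in\bbF^{n\times n}$, and define the {\em weight space}
$$
\cD=\operatorname{span}_{\bbR}\{I_n,\what D_1,\dots,\what D_p\}.
$$
We say that the weights are of {\em Brockett type\/} if $\dim\cD\le2$. In that case $\what D_j=\alpha_jI_n+\beta_jD$ for a single Hermitian $D$. Completing $X$ to a unitary matrix and applying \cite[Theorem~2.1]{lwzl}, we get
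\begin{equation}\label{eq:closed}
\tau(\bA)=\sum_{j=1}^p\alpha_j\tr(A_j)+\sum_{i=1}^n\lambda_i^{\downarrow}(D)\,\lambda_i^{\uparrow}\Big(\sum_{j=1}^p\beta_jA_j\Big).
\end{equation}

Several related problems are known to be hard. General quadratic optimization is NP-hard on the Stiefel and Grassmann manifolds \cite{llt,lly}, although it is tractable when a linear term dominates \cite{tkll}. Recently, Shu \cite{shu} proved that the unbalanced Procrustes problem is NP-hard, even for $k=n-1$. Chen and Xia \cite{chxi} proved the same for a Brockett cost function plus a rank-one linear term. These two results are the closest to ours. Both concern objectives with a linear term, and in \cite{chxi} the reduction also chooses the weight. They leave open whether some special choice of $D_1,\dots,D_p$ carries a new trace minimization principle.

The aim of this paper is to rule that out in two broad settings. Our first main result treats all diagonal weights, with arbitrary values and multiplicities. Outside the Brockett type, their difficulty is governed by one integer $\rho$, the effective number of columns of $X$. For rational weights, the problem is solvable in polynomial time when $\rho$ is bounded, and it contains the maximum cut problem on $\Omega(\rho)$ vertices. Our second main result treats arbitrary rational Hermitian weights, repeated $N$ times, and shows that every choice not of Brockett type is NP-hard as $N$ grows. Noncommuting weights without repetition are not classified here.

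A constraint $X^{\HH}BX=I_k$ with positive definite $B$ reduces to \eqref{eq:main} by a congruence, and maximization reduces to minimization by a change of sign. We do not discuss either further.

The results for commuting weights are stated in section~\ref{sec:comm} and those for arbitrary weights in section~\ref{sec:gen}. Sections~\ref{sec:pf1}--\ref{sec:pf3} contain the proofs, and section~\ref{sec:concl} concludes.

\textbf{Notation.} For $\bbF=\bbR$, ``Hermitian'' means symmetric and ``unitary'' means orthogonal. We write $\bbT=\{\zeta\in\bbF:|\zeta|=1\}$. A matrix is rational if the real and imaginary parts of its entries are. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\cR(X)$ is the range of $X$. Eigenvalues in increasing and decreasing order are $\lambda_i^{\uparrow}$ and $\lambda_i^{\downarrow}$. Projectors are orthogonal projectors. The compression of $G$ to a subspace with orthonormal basis $Y$ is $Y^{\HH}GY$. Finally, $\mc(\Gamma)$ is the size of a maximum cut of a graph $\Gamma$, which is NP-hard to compute \cite{gjs}.

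\section{Commuting Weights}\label{sec:comm}
Commuting weights can be diagonalized together by a substitution $X\leftarrow XQ$ with unitary $Q$. In this section we therefore take the $D_j$ to be diagonal. They are described by the $n$ points
$$
z_i=\big((\what D_1)_{ii},\dots,(\what D_p)_{ii}\big)\in\bbR^p,\qquad 1\le i\le n,
$$
and they are of Brockett type exactly when these points are collinear. Let
$$
\rho=n-(\mbox{the largest multiplicity of a point among $z_1,\dots,z_n$}).
$$
Translating all points changes $\tau(\bA)$ by a linear combination of the $\tr(A_j)$. If the most frequent point is moved to the origin, only $\rho$ columns remain in the objective.

Problem \eqref{eq:main} is linear optimization over the convex set
$$
\cK=\conv\{(XD_1X^{\HH},\dots,XD_pX^{\HH}):X^{\HH}X=I_k\}.
$$
A {\em semidefinite lift\/} of size $s$ represents $\cK$ as an affine image of an affine section of the cone of real $s\times s$ positive semi-definite matrices. For collinear points, $\cK$ is an affine image of the set of Hermitian matrices whose spectrum is majorized by that of $D$, and so it has a lift of size $O(n^2)$ \cite[Lecture~4]{bene}.

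Theorem~\ref{thm:comm} covers all other configurations.

\begin{theorem}\label{thm:comm}
Suppose that the weights are diagonal and that $z_1,\dots,z_n$ are not collinear.
\begin{enumerate}
\item[\rm(a)] Let the points be rational, of total bit length $L$. Given the points and a graph $\Gamma$ on $\nu$ vertices with $8\nu+4\le\rho$, one can compute, in time polynomial in $L$, rational data $\bA,\bA'$ and a rational number $c$ such that
$$
\big|\tau(\bA)-\tau(\bA')+c-\mc(\Gamma)\big|\le1/5.
$$
\item[\rm(b)] Whether or not the points are rational, every semidefinite lift of $\cK$ has size $2^{\Omega(\rho^{2/13})}$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

Part (b) uses no complexity assumption. Part (a) has the following consequence.

\begin{corollary}\label{cor:comm}
For each $n$, let rational diagonal weights be given that are computable in time polynomial in $n$.
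\begin{enumerate}
\item[\rm(a)] If the points are collinear, or if $\rho$ is bounded, then $\tau(\bA)$ can be computed to within $\eps$ in time polynomial in the input length and $\log(1/\eps)$.
\item[\rm(b)] If, for all large $n$, the points are not collinear and $\rho\ge n^{\alpha}$ with a fixed $\alpha>0$, then computing $\tau(\bA)$ to within $1/10$ is NP-hard under Turing reductions.
\item[\rm(c)] If the points are not collinear for all large $n$ and $\rho/\log n\to\infty$, then the task in {\rm(b)} has no polynomial-time algorithm unless the exponential time hypothesis fails.
\end{enumerate}
\end{corollary}

Two special cases deserve mention. First, Ky Fan's problem becomes NP-hard when one extra column with its own matrix is added:
\begin{equation}\label{eq:onevec}
\min\ \tr(X_1^{\HH}A_1X_1)+x^{\HH}A_2x\quad\mbox{subject to}\quad [X_1,x]^{\HH}[X_1,x]=I,
\end{equation}
where $X_1$ has $\lfloor n/2\rfloor$ columns. For $\bbF=\bbR$, this case is close to Shu's theorem, since the trace norm problem in \cite[Lemma~3.1]{shu} is a limit of problems of this form. Second, let $C$ be a complex normal matrix. Maximizing $\re\tr(CU^{\HH}AU)$ over unitary $U$ is the case $p=2$, $k=n$, with the eigenvalues of $C$ as points. It evaluates the support function of the $C$-numerical range of $A$, and it gives the Frobenius distance from $A$ to the normal matrices with the spectrum of $C$. Corollary~\ref{cor:comm} applies to both tasks for prescribed rational spectra.

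The data in Theorem~\ref{thm:comm}(a) have polynomial bit length but may be exponentially large, so the result concerns high relative accuracy. For sums of coupled traces we can also say what happens at moderate accuracy. Consider
\begin{equation}\label{eq:coupled}
\min\ \sum_{i=1}^s\tr(X_i^{\HH}A_iX_i)\quad\mbox{over unitary $[X_1,\dots,X_s]$},
\end{equation}
where $X_i$ has $k_i$ columns and $k_1\ge\cdots\ge k_s\ge1$. A problem with $k<n$ takes this form once a block with a zero matrix is appended. For $s\le2$ this is Ky Fan's problem. For $s\ge3$, Theorem~\ref{thm:comm} applies with $\rho=n-k_1$.

\begin{theorem}\label{thm:coupled}
Consider \eqref{eq:coupled} with $s\ge3$ and rational $A_i$ satisfying $\|A_i\|_2\le1$. Let $r=n-k_1-k_2$.
\begin{enumerate}
\item[\rm(a)] For $0<\eps<1$, the minimum can be computed to within $\eps$ in time $(n/\eps)^{O(r^2\log^2(n/\eps))}$ times a polynomial in the input length.
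\item[\rm(b)] There is an absolute constant $c$ with the following property. Given any block sizes and a graph $\Gamma$ on $\nu\le r/6$ vertices, one can compute such $A_i$ in time polynomial in $n$, so that $\mc(\Gamma)$ can be read off from any approximation of the minimum to within $n^{-c}$.
\end{enumerate}
\end{theorem}

In particular, \eqref{eq:onevec} can be solved to inverse polynomial accuracy in quasi-polynomial time. So the data in Theorem~\ref{thm:comm}(a) cannot be made polynomially bounded in general, unless all of NP is solvable in quasi-polynomial time.

\section{Arbitrary Weights}\label{sec:gen}
We now drop commutativity. We fix the weights and let the problem grow by replacing each column of $X$ with a block of $N$ columns:
\begin{equation}\label{eq:power}
\min_{X^{\HH}X=I_{kN}}\ \sum_{j=1}^p\tr\big((D_j\otimes I_N)X^{\HH}A_jX\big),\qquad X\in\bbF^{nN\times kN}.
\end{equation}
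The weight space of \eqref{eq:power} is $\cD\otimes I_N$.

\begin{theorem}\label{thm:gen}
Fix $n\ge k$ and rational Hermitian $D_1,\dots,D_p\in\bbF^{k\times k}$. If $\dim\cD\le2$, then \eqref{eq:power} is solved by \eqref{eq:closed} for every $N$. If $\dim\cD\ge3$, then there is a constant $c$ such that it is NP-hard, given $N$ and rational Hermitian $A_j$ with $\|A_j\|_2\le1$, to compute the minimum in \eqref{eq:power} to within $N^{-c}$.
\end{theorem}

The direct sum of two models $(n,k;D_j)$ and $(n',k';D_j')$ with the same $p$ is $(n+n',k+k';\diag(D_j,D_j'))$. Ky Fan's problems form a class closed under direct sums. So do the Brockett cost functions, and so do the sums of $p$ coupled traces. Such a class contains \eqref{eq:power}, up to a permutation of columns, for each of its members. This gives the following converse of \cite[Theorem~2.1]{lwzl}.

\begin{corollary}\label{cor:class}
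Let a class of models with rational weights be closed under direct sums. Then either all its members are of Brockett type, or \eqref{eq:main} is NP-hard on the class, even at inverse polynomial accuracy with $\|A_j\|_2\le1$.
\end{corollary}

The proof of Theorem~\ref{thm:gen} also covers a variant in which the block sizes are free.

\begin{corollary}\label{cor:pvm}
Given rational $A_1,A_2,A_3\succeq0$ with $\sum_i\tr(A_i)=1$, it is NP-hard to compute, to inverse polynomial accuracy, the maximum of $\sum_i\tr(A_iP_i)$ over projectors with $P_1+P_2+P_3=I$.
\end{corollary}

This maximum is the best probability of identifying one of three quantum states by a projective measurement without an ancilla. For two states, the answer is Helstrom's formula \cite{hels}, which is a form of Ky Fan's principle.

\section{Proof of Theorem~\ref{thm:comm}}\label{sec:pf1}
Call a function on the unitary group {\em admissible\/} for $\cD$ if it is given in the form
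$$
F(U)=\re\sum_l\tr(C_lU^{\HH}G_lU),\qquad G_l\in\cD,\quad C_l\in\bbF^{n\times n}.
$$
Its {\em size\/} is $|F|=\sum_l\|C_l\|\,\|G_l\|_2$. Constants are admissible, and so is $\re(u^{\HH}Gv)$ for any two columns $u,v$ of $U$ and any $G\in\cD$. If $X$ consists of the first $k$ columns of $U^{\HH}$, then $U^{\HH}\what D_jU=XD_jX^{\HH}$. Expanding the $G_l$ in $I_n,\what D_1,\dots,\what D_p$, we obtain a constant $c$ and Hermitian data $\bA$ with
\begin{equation}\label{eq:adm}
\max_U F(U)=c-\tau(\bA).
\end{equation}
For unitary $U,V,W$ we have
\begin{subequations}\label{eq:lip}
\begin{gather}
|F(U)-F(V)|\le2|F|\,\|U-V\|,\label{eq:lip1}\\
\big|F(UW)-F(U)-F(VW)+F(V)\big|\le4|F|\,\|W-I\|\,\|U-V\|.\label{eq:lip2}
\end{gather}
\end{subequations}
The second bound holds because the expression on its left is
$\re\sum_l\tr\big((WC_lW^{\HH}-C_l)(U^{\HH}G_lU-V^{\HH}G_lV)\big)$.

We will build an admissible penalty that fixes $m$ pairs of columns, each up to a phase, in such a way that $\cD$ couples every two pairs. Shu \cite{shu} also uses a penalty that is invariant under sign changes. Here the work lies in building one from an arbitrary configuration of points. We need four lemmas. The first two are standard perturbation bounds, proved here to make their constants explicit; see \cite{lsw} for general bounds like the second.

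\begin{lemma}\label{lm:frame}
Let $U=[U_1,U_2,U_3]$ be unitary. Let $Y$ have the size of $U_2$ and orthonormal columns, with $U_1^{\HH}Y=0$. Then $UW=[U_1,Y,*]$ for some unitary $W=\diag(I,W')$ with $\|W-I\|\le4\|Y-U_2\|$.
\end{lemma}

\begin{proof}
Let $Y_0$ and $Y_1$ be the coordinates of $U_2$ and $Y$ in the basis $[U_2,U_3]$. Put $T=Y_1Y_0^{\HH}+(I-Y_1Y_1^{\HH})(I-Y_0Y_0^{\HH})$. Then
$$
T-I=(Y_1-Y_0)Y_0^{\HH}-Y_1(Y_1-Y_0)^{\HH}(I-Y_0Y_0^{\HH}),
$$
so $\|T-I\|\le2\|Y-U_2\|$. Let $W'$ be a unitary polar factor of $T$. Since $TY_0=Y_1$ and $T^{\HH}TY_0=Y_0$, we have $W'Y_0=Y_1$. Since $W'$ is a unitary matrix nearest to $T$, we have $\|W'-I\|\le2\|T-I\|$.
\end{proof}

\begin{lemma}\label{lm:fan}
Let $G$ be Hermitian, and suppose that each of its eigenvalues either equals $\lambda_s^{\downarrow}(G)$ or differs from it by at least $\gamma>0$. Let $Y^{\HH}Y=I_s$ and $\delta^2=\sum_{i\le s}\lambda_i^{\downarrow}(G)-\tr(Y^{\HH}GY)$. Then some maximizer $Y'$ of this trace satisfies $\|Y-Y'\|^2\le8\delta^2/\gamma$.
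\end{lemma}

\begin{proof}
Shift $G$ so that $\lambda_s^{\downarrow}(G)=0$. Let $\Pi_+,\Pi_0,\Pi_-$ be its spectral projectors for the positive, zero, and negative eigenvalues. Put $P=YY^{\HH}$ and $M=\Pi_++\Pi_0P\Pi_0$. Then
$$
\delta^2\ge\gamma\big(\|(I-P)\Pi_+\|^2+\|P\Pi_-\|^2\big)\ge\tfrac{\gamma}{2}\|P-M\|^2.
$$
The projector $P'$ onto $s$ leading eigenvectors of $M$ is a nearest rank-$s$ projector to $M$, so $\|P-P'\|\le2\|P-M\|$. It can be chosen with $\Pi_+\preceq P'\preceq\Pi_++\Pi_0$, and then every orthonormal basis $Y'$ of $\cR(P')$ is a maximizer. Choose one with $Y^{\HH}Y'\succeq0$. In terms of the canonical angles $\theta_i$,
$$
\|Y-Y'\|^2=2\sum_i(1-\cos\theta_i)\le2\sum_i\sin^2\theta_i=\|P-P'\|^2\le8\delta^2/\gamma.\qedhere
$$
\end{proof}

The next lemma imposes many nested penalties with coefficients of polynomial bit length. A direct use of quadratic growth would lose a square root at each level, which we cannot afford.

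\begin{lemma}\label{lm:lex}
Partition $U=[U_0,\dots,U_{m+1}]$. For $0\le j\le m$, let $f_j$ and $\wtd f_j$ be admissible and depend only on $U_j$, and let $g$ be admissible. Assume $|f_j|,|g|\le K$ and $|\wtd f_j-f_j|\le\eps$, where $K\ge1$ and $0<\eps\le1/2$. Let $\cM_{-1}$ be the unitary group and $\cM_j=\{U\in\cM_{j-1}:f_j(U)=0\}$. Suppose that for every $V\in\cM_{j-1}$ there is a unitary $W=\diag(I,W')$, acting only on the blocks $j,\dots,m+1$, such that
\begin{equation}\label{eq:growth}
f_j(VW)=0,\qquad\|W-I\|^2\le-Kf_j(V).
\end{equation}
Then every maximizer of $F=\sum_{j=0}^m\eps^j\wtd f_j+\eps^{m+1}g$ lies within $(11K^2)^{m+1}\eps$ of $\cM_m$.
\end{lemma}

\begin{proof}
Let $U$ be a maximizer and $\delta_j$ its distance to $\cM_j$, so that $\delta_{-1}=0$. Take $V\in\cM_{j-1}$ nearest to $U$, take $W$ as in \eqref{eq:growth}, and put $\eta=\|W-I\|$. The terms of $F$ with index below $j$ agree at $U$ and $UW$. The other terms add up to $\eps^j(f_j+R)$ with $|R|\le5K\eps$. By \eqref{eq:lip},
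$$
0\ge\eps^{-j}\big[F(UW)-F(U)\big]\ge\eta^2/K-4K\eta\delta_{j-1}-10K\eps\eta.
$$
Thus $\eta\le4K^2\delta_{j-1}+10K^2\eps$. Since $VW\in\cM_j$, we have $\delta_j\le\delta_{j-1}+\eta$. Hence $\delta_j+\eps\le11K^2(\delta_{j-1}+\eps)$, and the claim follows.
\end{proof}

Quadratic optimization over unimodular variables is known to be NP-hard; see \cite{zhhu} for the complex case. We use the following form.

\begin{lemma}\label{lm:phase}
Let $\Gamma$ have $\nu$ vertices and let $m=2\nu+1$. One can compute in polynomial time a function $\phi(\zeta)=J_0+\sum_{j<l}J_{jl}\re(\bar\zeta_j\zeta_l)$ with rational coefficients such that
$\mc(\Gamma)\le\max_{\zeta\in\bbT^m}\phi(\zeta)\le\mc(\Gamma)+1/10$.
\end{lemma}

\begin{proof}
For $\bbF=\bbR$, sum $(1-\zeta_j\zeta_l)/2$ over the edges $jl$. For $\bbF=\bbC$, take
\begin{equation}\label{eq:phi}
\phi(\zeta)=\sum_{{\rm edges}\ jl}\tfrac23\big(1-\re(\bar\zeta_j\zeta_l)\big)-10\nu^3\sum_{j=1}^{\nu}\delta_j^2,\qquad\delta_j=|\zeta_m+\zeta_j+\zeta_{\nu+j}|.
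\end{equation}
We may assume $\zeta_m=1$. If all $\delta_j=0$, then $\zeta_j=e^{\pm2\pi{\rm i}/3}$ for $j\le\nu$, all choices of signs occur, and $\phi$ is the size of the corresponding cut. In general, let $\zeta_j=e^{\pm{\rm i}\theta}$ with $0\le\theta\le\pi$. Then $\delta_j\ge|2\cos(\theta/2)-1|\ge|\theta-2\pi/3|/3$. Rounding each such $\theta$ to $2\pi/3$ gives
$\phi(\zeta)\le\mc(\Gamma)+\sum_j(2\nu\delta_j-10\nu^3\delta_j^2)\le\mc(\Gamma)+1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
We first prove (a). Put $m=2\nu+1$, so that $\rho\ge4m$. In this proof, $K$ denotes a bound of the form $2^{L^{O(1)}}$ with absolute implied constants. It may be enlarged finitely many times, but it does not depend on the index $j$ below.

\textbf{Step 1: reduction to the plane.} Fix three non-collinear points. For some integer $1\le s\le pn^2$, the linear form with coefficients $1,s,\dots,s^{p-1}$ separates all distinct points. Together with a suitable coordinate, it maps the three points to non-collinear points of $\bbR^2$. This map preserves $\rho$ and replaces $\cD$ by a subspace. So we may assume $p=2$. The elements of $\cD$ are then the matrices
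$$
h(Z):=\diag\big(h(z_1),\dots,h(z_n)\big),\qquad h:\bbR^2\to\bbR\ \mbox{affine}.
$$

\textbf{Step 2: a sequence of triangles.} Let $c_0$ be a vertex of $\conv\{z_i\}$ whose multiplicity $r_0$ is least among the vertices. There are at least three vertices, so $\rho\ge2r_0$. Let $S_0$ be the multiset of the points different from $c_0$. Choose a rational affine function $e$ and a rational $\lambda\ge0$ such that $e(c_0)=1$ and $-\lambda\le e\le0$ on $S_0$.

For $j=1,\dots,m$, we remove two points $a_j,b_j$ from $S_{j-1}$ to get $S_j$, and we move $c_{j-1}$ to a new point $c_j$. The size of $S_j$ exceeds its largest multiplicity by at least $\rho-r_0-2j\ge2(m-j)$. Hence $S_j$ contains two distinct points whenever $j<m$. We maintain
\begin{equation}\label{eq:inv}
1-\frac{j}{2m}\le e(c_j)\le1,\qquad\{c_j\}\cup S_j\ \mbox{is not collinear if $j<m$}.
\end{equation}
The first condition implies that $c_j\notin S_j$ and that $c_j$ is a vertex of $\conv(\{c_j\}\cup S_j)$.

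At stage $j$, consider the points $\{c_{j-1}\}\cup S_{j-1}$. Choose $d_j(x,y)=x+sy$ so that
\begin{enumerate}
\item[(i)] $d_j$ separates distinct points, and
\item[(ii)] $d_j^2$ agrees with no affine function on four distinct points that are not all collinear.
\end{enumerate}
To see that this is possible, take four such points $y_i$ and a nontrivial affine dependence $(\mu_i)$ among them. If (ii) fails for them, then $\sum_i\mu_id_j(y_i)^2=0$. This is an equation of degree at most two in $s$. If it held for all $s$, the $\mu_i$ would annihilate every quadratic polynomial. But for each $i$, some product of two affine functions vanishes at the other three points and not at $y_i$. So each quadruple excludes at most two values of $s$, and each pair excludes at most one. Some integer $0\le s\le n^4$ remains.

The least concave majorant of the values of $d_j^2$ at our points is piecewise affine on their convex hull. Take a two-dimensional piece that contains the vertex $c_{j-1}$, and let $h_j$ be its affine function. By (ii), there are $a_j,b_j\in S_{j-1}$, not collinear with $c_{j-1}$, such that
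\begin{equation}\label{eq:parab}
h_j=d_j^2\ \mbox{at $c_{j-1},a_j,b_j$},\qquad h_j>d_j^2\ \mbox{at each point of $S_{j-1}$ different from $a_j,b_j$}.
\end{equation}
They can be found by trying all pairs. Remove one copy of each to get $S_j$, and set
$$
c_j=q_1c_{j-1}+q_2a_j+q_3b_j,\qquad(q_1,q_2,q_3)=(1-t-t^2,\ t,\ t^2).
$$
Here $t$ is one of $t_0,t_0/2,t_0/3$, where $t_0=1/(4m(1+\lambda))$. Each choice lowers $e$ by at most $1/(2m)$. The three candidates for $c_j$ lie on a parabola. So if $S_j$ spans a line, one of them is off that line, and we take it. This preserves \eqref{eq:inv}.

The bit length of $c_j$ grows additively, by a fixed polynomial in $L$ at each stage. Thus all $c_j,d_j,h_j$ have polynomial bit length.

\textbf{Step 3: reference vectors.} Attach to each $z_i$ the $i$th coordinate vector. Let $x_0$ be one of the vectors attached to $c_0$, and let $U_0^*$ consist of the other $r_0-1$.

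At stage $j$, let $\Delta=\diag(\Delta_1,\Delta_2,\Delta_3)$ hold the values of $d_j$ at $c_{j-1},a_j,b_j$, and put $\pi_i=\prod_{l\ne i}(\Delta_i-\Delta_l)$. Define $w,\xi,\xi'\in\bbR^3$ by
$$
w_i=\sqrt{q_i},\qquad\xi_i=\frac{\kappa}{\pi_i\sqrt{q_i}},\qquad\xi'=\frac{(\Delta-\beta I)\xi}{\sigma},
$$
where $\kappa>0$ makes $\xi$ a unit vector, $\beta=\xi^{\TT}\Delta\xi$, and $\sigma=\|(\Delta-\beta I)\xi\|>0$. We mark these quantities with a superscript $(j)$ when necessary. The sums $\sum_i\Delta_i^l/\pi_i$ equal $0,0,1$ for $l=0,1,2$. Therefore $[\xi,\xi',w]$ is orthogonal, and
\begin{equation}\label{eq:kappa}
w^{\TT}\Delta^2\xi=\kappa.
\end{equation}
The numbers $\beta,\kappa^2,\sigma^2,\xi_i^2,w_i^2$ are rational of polynomial bit length. So $\kappa,\sigma,|\xi_i|,w_i$ all lie in $[1/K,K]$.

Let $B_j$ have as columns $x_{j-1}$ and the coordinate vectors attached to the removed copies of $a_j$ and $b_j$. Define
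$$
[u_j^*,v_j^*,x_j]=B_j[\xi,\xi',w].
$$
The orthogonal complement $\cV_j$ of $U_0^*,u_1^*,v_1^*,\dots,u_j^*,v_j^*$ has an orthonormal basis made of $x_j$ and the coordinate vectors attached to $S_j$. These vectors have disjoint supports, and by induction $x_j^{\TT}h(Z)x_j=h(c_j)$ for every affine $h$. Hence the compression of $h(Z)$ to $\cV_j$ is diagonal in this basis, and its entries are the values of $h$ on $\{c_j\}\cup S_j$.

The pairs are coupled to one another. By \eqref{eq:parab}, the compression of $h_j(Z)$ to $\cV_{j-1}$ maps $u_j^*$ to $B_j\Delta^2\xi$. For $l>j$, the vector $u_l^*$ lies in $\cV_{j-1}$ and is orthogonal to $u_j^*$ and $v_j^*$. So \eqref{eq:kappa} gives
\begin{equation}\label{eq:gamma}
\gamma_{jl}:=(u_j^*)^{\TT}h_j(Z)u_l^*=\kappa^{(j)}x_j^{\TT}u_l^*=\kappa^{(j)}\xi_1^{(l)}\prod_{j<i<l}w_1^{(i)}\ne0.
\end{equation}
Moreover $\gamma_{jl}^2$ is rational of polynomial bit length.

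\textbf{Step 4: penalties.} Partition $U=[U_0,U_1,\dots,U_{m+1}]$, where $U_0$ has $r_0-1$ columns and $U_j=[u_j,v_j]$ for $1\le j\le m$. With $\beta,\sigma$ taken from stage $j$, define
\begin{align*}
f_0(U)&=\tr\big(U_0^{\HH}(e(Z)-I)U_0\big),\\
f_j(U)&=2\sigma\re\big(v_j^{\HH}d_j(Z)u_j\big)-u_j^{\HH}\big[h_j(Z)-2\beta d_j(Z)+(\beta^2+\sigma^2)I\big]u_j.
\end{align*}
These functions are admissible and have size at most $K$. We claim that \eqref{eq:growth} holds, and that $\cM_j$ consists exactly of the unitary $U$ with
\begin{equation}\label{eq:Mj}
\cR(U_0)=\cR(\Theta U_0^*),\qquad[u_i,v_i]=\zeta_i\,\Theta[u_i^*,v_i^*]\quad(1\le i\le j),
\end{equation}
for some $\zeta_i\in\bbT$ and some unitary $\Theta$ commuting with $\cD$.

For $j=0$ there is nothing to prove if $r_0=1$. Otherwise, $f_0$ vanishes exactly when $\cR(U_0)$ lies in the coordinate subspace of $c_0$, which is \eqref{eq:Mj}. Lemma~\ref{lm:fan} with $\gamma=1$ and Lemma~\ref{lm:frame} give \eqref{eq:growth}.

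Let $j\ge1$ and $V\in\cM_{j-1}$. Admissible functions are unchanged by $U\mapsto\Theta U$, so we may assume $\Theta=I$. Then the $j$th pair $[u,v]$ of $V$ lies in $\cV_{j-1}$. Let $D$ and $G$ be the compressions of $d_j(Z)$ and $h_j(Z)$, regarded as operators on that space. Since $u,v$ are orthonormal,
\begin{equation}\label{eq:sos}
-f_j(V)=\|(D-\beta I)u-\sigma v\|^2+u^{\HH}(G-D^2)u=:\delta^2.
\end{equation}
Both terms are nonnegative by \eqref{eq:parab}.

Let $p_1,p_2,p_3$ be the squared norms of the components of $u$ in the eigenspaces of $D$ that belong to $c_{j-1},a_j,b_j$. By the second term of \eqref{eq:sos}, the remaining component of $u$ has norm at most $K\delta$. By the first term, $|u^{\HH}(D-\beta I)u|\le\delta$ and $\big|\|(D-\beta I)u\|-\sigma\big|\le\delta$. Hence the equations
$$
\sum_ip_i=1,\qquad\sum_ip_i(\Delta_i-\beta)=0,\qquad\sum_ip_i(\Delta_i-\beta)^2=\sigma^2
$$
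hold up to errors of at most $K\delta$. This Vandermonde system has the exact solution $(\xi_i^2)$, and its inverse has norm at most $K$. As $|\xi_i|\ge1/K$, it follows that $\big|\sqrt{p_i}-|\xi_i|\big|\le K\delta$.

So there is a matrix $\wtd B$, whose columns are unit vectors in the three eigenspaces, with $\|u-\wtd B\xi\|\le K\delta$. The first term of \eqref{eq:sos} then gives $\|v-\wtd B\xi'\|\le K\delta$. The expression \eqref{eq:sos} vanishes at the orthonormal pair $\wtd B[\xi,\xi']$, and Lemma~\ref{lm:frame} yields \eqref{eq:growth}.

Taking $\delta=0$, we see that the zeros of \eqref{eq:sos} are exactly the pairs $\wtd B[\xi,\xi']$. The eigenspace of $c_{j-1}$ is spanned by $x_{j-1}$. Hence $\wtd B=\zeta_j\Theta'B_j$, where $\zeta_j\in\bbT$ and the unitary $\Theta'$ acts only within the eigenspace of $a_j$ and within that of $b_j$ in $\cV_{j-1}$. Such a $\Theta'$ commutes with $\cD$ and fixes all earlier reference columns. This proves the claim.

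\textbf{Step 5: the two instances.} By \eqref{eq:gamma} and \eqref{eq:Mj},
\begin{equation}\label{eq:read}
\gamma_{jl}^{-1}\re\big(u_j^{\HH}h_j(Z)u_l\big)=\re(\bar\zeta_j\zeta_l)\quad\mbox{on $\cM_m$, for $j<l$}.
\end{equation}
Substitute the left-hand sides into the function $\phi$ of Lemma~\ref{lm:phase} and round the coefficients. This gives a rational admissible $g$ with $|g|\le K$ and $|g(U)-\phi(\zeta)|\le1/20$ on $\cM_m$.

Choose a rational $\eps>0$ of polynomial bit length with $2K(11K^2)^{m+1}\eps\le1/20$. Let $\wtd f_0=f_0$. For $j\ge1$, obtain a rational $\wtd f_j$ from $f_j$ by rounding the factor $2\sigma$, so that $|\wtd f_j-f_j|\le\eps$. Put
$$
F_0=\sum_{j=0}^m\eps^{j-m-1}\wtd f_j,\qquad F_1=F_0+g.
$$
By Lemma~\ref{lm:lex}, all maximizers of $F_0$ and of $F_1$ lie within $1/(40K)$ of $\cM_m$. Evaluating $g$ at a maximizer of $F_1$ and using \eqref{eq:lip1}, we get
$$
\max F_1\le\max F_0+\max\phi+1/10.
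$$
Conversely, take a maximizer of $F_0$ and a nearest point of $\cM_m$. Multiplying the pairs $U_j$ by phases preserves $F_0$ exactly, and it preserves distances. So we may assume that the phases of the nearest point maximize $\phi$. Then
$$
\max F_1\ge\max F_0+\max\phi-1/10.
$$
Thus $|\max F_1-\max F_0-\mc(\Gamma)|\le1/5$, and \eqref{eq:adm} proves (a).

For (b), take $\nu=\lfloor(\rho-4)/8\rfloor$. Apart from the bit length bounds, Steps 1--4 hold for real points. Admissible functions are affine functions on $\cK$. Let $\cK_j\subseteq\cK$ be the convex hull of the image of $\cM_j$. Since $f_j\le0$ on $\cM_{j-1}$, we have $\cK_j=\cK_{j-1}\cap\{f_j=0\}$. So $\cK_m$ is an affine section of $\cK$. By \eqref{eq:read}, it maps affinely onto
$$
\conv\big\{(\re(\bar\zeta_j\zeta_l))_{j<l}:\zeta\in\bbT^m\big\}.
$$
For $\bbF=\bbR$, this set maps affinely onto the cut polytope of the complete graph on $\nu$ vertices. For $\bbF=\bbC$, the same is true of its section on which the nonnegative affine function $\sum_j\delta_j^2$ from \eqref{eq:phi} vanishes. Affine sections and images do not increase the size of a lift. Lee, Raghavendra, and Steurer \cite{lrs} proved that every semidefinite lift of this cut polytope has size $2^{\Omega(\nu^{2/13})}$, and (b) follows.
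\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
For collinear points, use \eqref{eq:closed}. For bounded $\rho$, translate the most frequent point to the origin. Whether $\tau(\bA)$ is at most a given number is then a feasibility question about $O(\rho^2)$ quadratic polynomials. Lemma~\ref{lm:gp} below and bisection give (a).

For (b) and (c), given $\Gamma$, take the least $n$ for which the points are not collinear and $\rho\ge8\nu+4$. By Theorem~\ref{thm:comm}(a), two values of $\tau$, each known to within $1/10$, determine $\mc(\Gamma)$. In (b) we have $n=\nu^{O(1)}$. In (c) we have $n=2^{o(\nu)}$, and a $2^{o(\nu)}$ algorithm for maximum cut contradicts the exponential time hypothesis, by the sparsification lemma \cite{ipz} and the standard linear-size reduction.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}\label{sec:pf2}
To keep the data polynomially bounded, we may use only a bounded number of penalties. We first treat three blocks directly. The lemma rests on a second-order perturbation effect, in the spirit of the gadgets of \cite{kkr}.

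\begin{lemma}\label{lm:three}
Let $\Gamma$ have $\nu$ vertices and let $q=2\nu$. One can compute in polynomial time rational symmetric $A_1,A_2$ of order $2q$, with polynomially bounded entries, such that
$$
\max\{\tr(A_1P)+\tr(A_2Q):P,Q\ \mbox{\rm projectors},\ PQ=0,\ \rank P=\nu,\ \rank Q=q\}
$$
differs from $2\mc(\Gamma)$ by at most $1/10$.
\end{lemma}

\begin{proof}
In this proof, $K$ denotes a bound that is polynomial in $q$. Let $\Sigma$ be the adjacency matrix of two disjoint copies of $\Gamma$. Put
$$
\Lambda=10q^2\diag(1,\dots,q),\qquad M_{\pm}=\Lambda\pm\Sigma\succ I,\qquad C=\Lambda^2-\Sigma^2.
$$
For a projector $R$ of order $q$, define
$$
\psi(R)=\tr(M_+RM_-R)-\tr(CR)=\tfrac12\|\Sigma R-R\Sigma\|^2-\tfrac12\|\Lambda R-R\Lambda\|^2.
$$
For diagonal $R$, this is the size of a cut. Take one side of a maximum cut in the first copy and the other side in the second. This gives a projector of rank $\nu$ with $\psi(R)=2\mc(\Gamma)$.

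For any projector $R$, let $R_0$ be its diagonal part and $\delta=\|R-R_0\|$. The function $\frac12\|\Sigma R_0-R_0\Sigma\|^2$ is convex in the diagonal entries, which lie in $[0,1]$. So it is at most $2\mc(\Gamma)$. Also $\|\Sigma R_0-R_0\Sigma\|\le q$ and $\|\Sigma\|_2\le q$. Hence
\begin{equation}\label{eq:psi}
\psi(R)\le2\mc(\Gamma)+2q^2\delta+2q^2\delta^2-50q^4\delta^2\le2\mc(\Gamma)+1/48.
\end{equation}

Partition $P$ and $Q$ into $q\times q$ blocks. For $0<\eps<1$, consider the linear function
$$
F(P,Q)=-\eps^{-2}\tr(M_-^{-1}Q_{11})-2\eps^{-1}\re\tr(M_+^{1/2}P_{12})-\tr(CP_{11}).
$$
We show that, for $\eps\le1/K$, its maximum is within $K\eps$ of the maximum of $\psi$ over projectors of rank $\nu$.

For the lower bound, given $R$, let $T=\eps M_-RM_+^{1/2}$ and
$$
W=\exp\begin{bmatrix}0&T\\-T^{\HH}&0\end{bmatrix},\qquad P=W\diag(R,0)W^{\HH},\qquad Q=W\diag(0,I)W^{\HH}.
$$
Then $Q_{11}=TT^{\HH}+O(K\eps^3)$, $P_{12}=-RT+O(K\eps^2)$, and $P_{11}=R+O(K\eps)$. Substitution gives $F(P,Q)\ge\psi(R)-K\eps$.

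For the upper bound, let $(P,Q)$ be a maximizer. Put $T=Q_{12}$ and $\theta^2=\tr(Q_{11})=\tr(I-Q_{22})$. From $Q^2=Q$ we get $TT^{\HH}\preceq Q_{11}$. From $P^2=P\preceq I-Q$ we get $\|P_{12}\|^2\le\tr(P_{22})\le\theta^2$. Thus
$$
-1\le F(P,Q)\le-\frac{\theta^2}{K\eps^2}+\frac{K\theta}{\eps}+K,
$$
which gives $\theta\le K\eps$ for a larger $K$.

The matrix $P_{11}$ has rank at most $\rank P$, eigenvalues in $[0,1]$, and trace at least $\rank P-\theta^2$. So it is within $\theta^2$ of a projector $R$ with $\rank R=\rank P$. The $(1,2)$ block of $PQ=0$ reads $P_{12}+P_{11}T=P_{12}(I-Q_{22})$. Hence $\|P_{12}+RT\|\le2\theta^2$, and
$$
F(P,Q)\le-\eps^{-2}\tr(T^{\HH}M_-^{-1}T)+2\eps^{-1}\re\tr(M_+^{1/2}RT)-\tr(CR)+K\eps.
$$
Completing the square in $T$ bounds the right-hand side by $\psi(R)+K\eps$.

It remains to take $\eps$ to be a sufficiently small inverse polynomial and to round the coefficients.
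\end{proof}

The next lemma passes from a family of weights to a compression of it. We call this operation a {\em deflation}.

\begin{lemma}\label{lm:defl}
Let $G$, $s$, $\gamma$ be as in Lemma~\ref{lm:fan}, where $G$ belongs to the real span of Hermitian matrices $G_0=I,G_1,\dots,G_t$. Suppose that, for every maximizer $Y$ of $\tr(Y^{\HH}GY)$ subject to $Y^{\HH}Y=I_s$, the compressions of the $G_l$ to $\cR(Y)^{\perp}$ are simultaneously unitarily similar to the same matrices $G_l'$. Given $g(V)=\re\sum_l\tr(C_lV^{\HH}G_l'V)$ and $M>0$, define for unitary $[Y,Y_c]$
$$
F([Y,Y_c])=M\Big(\tr(Y^{\HH}GY)-\sum_{i\le s}\lambda_i^{\downarrow}(G)\Big)+\re\sum_l\tr(C_lY_c^{\HH}G_lY_c).
$$
Then $0\le\max F-\max g\le128\,\omega^2/(\gamma M)$, where $\omega=\sum_l\|C_l\|\,\|G_l\|_2$.
\end{lemma}

\begin{proof}
If $Y$ is a maximizer, the maximum of $F$ over $Y_c$ equals $\max g$. Now let the first term of $F$ be $-M\delta^2$. By Lemmas~\ref{lm:frame} and~\ref{lm:fan}, $[Y,Y_c]$ is within $4\delta\sqrt{8/\gamma}$ of a unitary matrix whose first block is a maximizer. So $F\le\max g+8\omega\delta\sqrt{8/\gamma}-M\delta^2$ by \eqref{eq:lip1}. Maximize over $\delta$.
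\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\dim\cD\ge3$, and choose rational $D,E\in\cD$ such that $I,D,E$ are linearly independent. Given $\Gamma$ on $\nu$ vertices, put $N=6\nu$. We show that a fixed number of deflations turn $(D\otimes I_N,E\otimes I_N)$ into the weights of Lemma~\ref{lm:three}. All linear combinations of $I,D,E$ used below have real algebraic coefficients independent of $\nu$.

Suppose first that \textbf{$D$ and $E$ do not commute}. Removing the entire top eigenspace of a nonscalar combination of $D$ and $E$ is a deflation, and it commutes with tensoring by $I_N$. Among the noncommuting pairs that can be reached by such steps, take one of least order, and call it $(D,E)$ again.

After a linear change of the pair, we may assume that $D$ has the largest number of distinct eigenvalues in the span. Partition $E=[E_{ab}]_{a,b=1}^t$ according to the eigenspaces of $D$, in decreasing order of the eigenvalues. Each $E_{aa}$ is scalar, since otherwise $D+\eta E$ would have more distinct eigenvalues for small $\eta\ne0$. By minimality, removing the first or the last eigenspace leaves a commuting pair. So the only nonzero off-diagonal blocks are $E_{1t}$ and $E_{t1}$.

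By an affine change of the pair, we make the extreme eigenvalues of $D$ equal to $\pm1$, and we make $E_{11}=0$, $E_{tt}=0$, and $\|E_{1t}\|_2=1$. The singular value decomposition of $E_{1t}$ splits $(D,E)$ into $1\times1$ blocks, which we regard as points of $\bbR^2$, and $b\ge1$ blocks
\begin{equation}\label{eq:pauli}
\left(\begin{bmatrix}1&0\\0&-1\end{bmatrix},\ \sigma_i\begin{bmatrix}0&1\\1&0\end{bmatrix}\right),\qquad0<\sigma_i\le1.
\end{equation}
By minimality, the top eigenspace of each nonzero combination $\alpha D+\beta E$ meets every block \eqref{eq:pauli}, for otherwise that block would survive its removal. Applied to $E$, this shows that all $\sigma_i=1$. Hence the top eigenvalue of $\alpha D+\beta E$ is $1$ for every rational unit vector $(\alpha,\beta)$. All the points therefore lie in the closed unit disk.

Choose three distinct rational unit vectors $w_i=(\alpha_i,\beta_i)$ in the open first quadrant, none of which is one of the points. After tensoring by $I_N$, there are $6b\nu$ equal blocks \eqref{eq:pauli}. For $i=1,2,3$ in turn, deflate $2b\nu$ dimensions, with $G$ equal to the current compression of $(\alpha_iD+\beta_iE)\otimes I_N$.

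To check the hypothesis of Lemma~\ref{lm:defl}, let $\ell$ be the number of $2\times2$ blocks still present. Let $y_i^{\pm}\in\bbR^2$ be unit eigenvectors of $G$ on one block, for the eigenvalues $\pm1$. The top eigenspace of $G$ is $y_i^+\otimes\bbF^{\ell}$, so every maximizer spans $y_i^+\otimes\mathcal{T}$ for a subspace $\mathcal{T}$ of dimension $2b\nu$. Whatever $\mathcal{T}$ is, the compression keeps the blocks on $\bbF^2\otimes\mathcal{T}^{\perp}$ and has $2b\nu$ copies of the point $-w_i$ on $y_i^-\otimes\mathcal{T}$. These new points do not enter the later top eigenspaces.

After the three deflations the pair is diagonal. Its distinct points do not depend on $\nu$, each has multiplicity at least $2\nu$, and they include the non-collinear points $-w_1,-w_2,-w_3$.

If instead \textbf{$D$ and $E$ commute}, we have a diagonal pair with fixed non-collinear points of multiplicity at least $2\nu$ from the start.

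In either case, order the distinct points by a linear form that separates them. Some three consecutive points are not collinear. Remove the points before and after them by deflations with this form and its negative. The barycentric coordinates of the remaining triangle are affine functions, and they give the projectors onto the three common eigenspaces. Deflating with these projectors, we reduce the multiplicities to $\nu,\nu,2\nu$. The objective of Lemma~\ref{lm:three} is now admissible.

Finally, apply Lemma~\ref{lm:defl} backwards through the deflations. Their number, the gaps $\gamma$, and the spectral norms of the weights do not depend on $\nu$. So polynomially bounded values of $M$ keep the total error below $1/20$. Round the coefficients, with a further error of $1/20$. By \eqref{eq:adm}, we obtain in polynomial time a rational instance of \eqref{eq:power} with polynomially bounded entries, whose minimum is a known constant minus $2\mc(\Gamma)$, up to an error of $1/5$. Scaling the data so that $\|A_j\|_2\le1$ completes the proof.
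\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pvm}]
In the proof of Lemma~\ref{lm:three}, add $\eps^{-2}\mu(\tr Q-q)$ to $F$, where $\mu=1/(2\|M_-\|_2)$, and let both ranks be free. The terms with the factor $\eps^{-2}$ now add up to at most
$$
-\eps^{-2}\mu\big[\tr(Q_{11})+\tr(I-Q_{22})\big]\le-\eps^{-2}\mu\,|\rank Q-q|.
$$
The other terms are at most $K/\eps$. So for inverse polynomially small $\eps$, every maximizer has $\rank Q=q$. Neither \eqref{eq:psi} nor the upper bound on $F$ used the value of $\rank P$. Hence the maximum still determines $\mc(\Gamma)$. Take $P_1=P$, $P_2=Q$, $A_3=0$, add one multiple of $I$ to all three matrices to make them positive semi-definite, and normalize.
\end{proof}

\section{Proof of Theorem~\ref{thm:coupled}}\label{sec:pf3}
The algorithm combines two known tools.

\begin{lemma}[Grigoriev and Pasechnik \cite{grpa}]\label{lm:gp}
Let $Q:\bbR^N\to\bbR^t$ have components of degree at most two, and let $P$ be a polynomial of degree at most $d$ in $t$ variables, all with rational coefficients. Whether $P(Q(x))=0$ has a real solution can be decided in time $(dN)^{O(t)}$ times a polynomial in the bit length of the coefficients.
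\end{lemma}

Systems of equations and weak inequalities in $Q(x)$ reduce to this form. One adds a squared slack variable to $Q$ for each inequality and sums the squares of the resulting equations.

\begin{lemma}\label{lm:rat}
For $0<\eta<1/2$, one can compute positive rationals $c_l,s_l$, where $1\le l\le\ell=O(\log^2(1/\eta))$, in time polynomial in $\log(1/\eta)$, such that
$$
\Big|\,|x|-\sum_{l=1}^{\ell}\frac{c_lx^2}{x^2+s_l^2}\Big|\le\eta\quad\mbox{for $|x|\le5$}.
$$
\end{lemma}

\begin{proof}
The rate is Newman's \cite{newm}, and the quadrature construction follows Stenger \cite{sten}. For $x\ne0$,
$$
|x|=\frac2\pi\int_{\bbR}\frac{x^2e^u}{x^2+e^{2u}}\,du=\frac{|x|}{\pi}\int_{\bbR}\operatorname{sech}(u-\log|x|)\,du.
$$
By Poisson summation, the trapezoidal rule with step $h\le1$ has relative error $O(e^{-\pi^2/h})$. The nodes with $|u|>B$ contribute $O(e^{-B})$. Take $1/h$ and $B$ of order $\log(1/\eta)$. All terms are nonnegative, so it suffices to round the weights and nodes with relative error a small multiple of $\eta$.
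\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
(a) Let $Y=[X_3,\dots,X_s]\in\bbF^{n\times r}$ and $A=A_2-A_1$. The objective equals $f(Y)+\tr(X_2^{\HH}AX_2)$, where
$$
f(Y)=\tr(A_1)+\sum_{i\ge3}\tr\big(X_i^{\HH}(A_i-A_1)X_i\big).
$$
Let $\mu_1\le\cdots\le\mu_{n-r}$ be the eigenvalues of the compression of $A$ to $\cR(Y)^{\perp}$. They lie in $[-2,2]$. By Ky Fan's principle, the minimum of $\tr(X_2^{\HH}AX_2)$ for fixed $Y$ is
$$
\sum_{i\le k_2}\mu_i=\max_t\varphi_Y(t),\qquad\varphi_Y(t)=k_2t-\frac12\sum_i\big(t-\mu_i+|t-\mu_i|\big).
$$
The function $\varphi_Y$ is concave and $n$-Lipschitz, and it attains its maximum at $\mu_{k_2}$.

Put $\delta=1/\lceil100n/\eps\rceil$. Replace $|\cdot|$ by the approximant of Lemma~\ref{lm:rat} with $\eta=\delta^2/n$. This gives a function $\wtd\varphi_Y$ that is within $\delta^2$ of $\varphi_Y$ on $[-3,3]$. Call a grid point $t\in\delta\mathbb{Z}\cap[-2,2]$ {\em acceptable\/} for $Y$ if
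$$
\wtd\varphi_Y(t\pm\delta)\le\wtd\varphi_Y(t)+2\delta^2.
$$
The function $\varphi_Y$ has a maximizer over $\delta\mathbb{Z}$ in $[-2,2]$, and that point is acceptable. For any acceptable $t$ we have $\varphi_Y(t\pm\delta)\le\varphi_Y(t)+4\delta^2$. Concavity outside $[t-\delta,t+\delta]$ and the Lipschitz bound inside give
$$
\big|\max\varphi_Y-\wtd\varphi_Y(t)\big|\le(n+17)\delta\le\eps/2.
$$
It is therefore enough to decide, for each grid point $t$ and each level $\alpha$ of a bisection, whether some $Y$ satisfies
\begin{equation}\label{eq:feas}
Y^{\HH}Y=I_r,\qquad t\ \mbox{is acceptable for}\ Y,\qquad f(Y)+\wtd\varphi_Y(t)\le\alpha.
\end{equation}

For $\im z>0$, let $G_z=(A-zI)^{-1}$. The matrix $Y^{\HH}G_zY$ has a positive definite imaginary part, so it is nonsingular. The Schur complement formula gives
$$
\sum_i\frac1{\mu_i-z}=\tr(G_z)-\tr\big((Y^{\HH}G_zY)^{-1}Y^{\HH}G_z^2Y\big).
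$$
Also $x^2/(x^2+s_l^2)=1-s_l\im(x-{\rm i}s_l)^{-1}$ and $\sum_i\mu_i=\tr(A)-\tr(Y^{\HH}AY)$. Use these identities at $z=t'+{\rm i}s_l$ for $t'\in\{t-\delta,t,t+\delta\}$, and clear the positive denominators $|\det(Y^{\HH}G_zY)|^2$. Then \eqref{eq:feas} becomes a system of degree $O(r\ell)$ in $O(r^2\ell)$ real quadratic functions of $Y$. Since $\ell=O(\log^2(n/\eps))$, Lemma~\ref{lm:gp} gives the stated running time.

(b) Merge the blocks into three groups according to their index modulo $3$. The smallest group has $k_3+k_6+\cdots\ge r/3\ge2\nu$ columns. The projectors onto the three groups belong to the weight space. At most three deflations, each with $\gamma=1$, reduce their ranks to $\nu,\nu,2\nu$. Lemmas~\ref{lm:three} and~\ref{lm:defl} give data bounded by a polynomial in $n$, for which the minimum is a known constant minus $2\mc(\Gamma)$, up to an error of $1/5$. Scaling the data proves (b).
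\end{proof}

\section{Conclusion}\label{sec:concl}
The extension of Ky Fan's principle in \cite{lwzl} solves \eqref{eq:main} when the weight space has dimension at most two. We have shown that, unless ${\rm P}={\rm NP}$, there is no other tractable class of rational weights closed under direct sums. For diagonal weights no closure assumption is needed. Every non-collinear rational configuration encodes maximum cut on $\Omega(\rho)$ vertices, and the size of its semidefinite lifts is exponential in a power of $\rho$. For sums of coupled traces, the relevant parameter is $n-k_1$ at high accuracy and $n-k_1-k_2$ at inverse polynomial accuracy.

Three questions remain open. We do not know whether an analogue of Theorem~\ref{thm:comm} holds for all noncommuting weights without repetition. Corollary~\ref{cor:comm} does not decide the range in which $\rho$ is unbounded but $O(\log n)$. And we have not classified sums of Brockett cost functions under the indefinite constraints of \cite{lili,lwzl}.

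\end{document}
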